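# On Tracking Certainty Equivalents from Realized Returns: the Informed, the Divisible and the Light-Tailed

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock, Magdalou, Briys and Nielsen (2011) bounded from below the certainty equivalents of an on-line portfolio that tracks a drifting reference, when returns follow an exponential family. Their bound has a penalty linear in the horizon $T$, prescribes the risk aversion, and needs the law of the market to be disclosed after each round. We replace it with the minimax bound, which is tight up to universal constants in the horizon, the number of stocks, the curvature and the drift in any $p$-norm. For infinitely divisible families, the same bound is attained from *one realized return per round*, however the law changes between rounds. Light-tailed families behave very differently. Either the spreads between stocks are Gaussian, or the minimax regret from realized returns is $T^{1-\Theta(1/\ln\ln T)}$, even against a fixed portfolio.

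## 1. Introduction

In Plato's *Cratylus*, Heraclitus is reported to say that nobody steps twice into the same river. An investor is in a similar position: each day brings one vector of returns, and tomorrow's law may be different. One draw gives an unbiased view of the mean, but it is less clear what it says about risk.

Nock et al. (2011) extended the mean-variance model to exponential families and studied the tracking of certainty equivalents. Call *regret* the reference's cumulated certainty equivalent minus the algorithm's. For $d$ stocks and a reference of total drift $P$ in $p$-norm, their main result (Theorem 2) bounds the regret by

$$T\varsigma-|\mathbb T|\upsilon+d^{1/q}P\ln\frac1{\underline\alpha}+\frac{1-\underline\alpha}{\eta}\ln\frac1{\underline\alpha(1-\underline\alpha)}+\ln d. \tag{1}$$

Here $1/p+1/q=1$, $\varsigma$ is the range of the premium gradient, $\underline\alpha$ is the smallest allocation played, $\eta$ is the learning rate, and $\upsilon$ is a bonus for the rounds $\mathbb T$ in which the two portfolios differ.

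This result has three limitations. The penalty $T\varsigma$ is linear. The risk aversion must equal a value computed from the algorithm's own trajectory. Finally, the update uses the natural parameter of the market, which investors do not observe.

Later work on dynamic regret addresses the first two points. Convex losses admit regret of order $\sqrt{T(1+P)}$ (Zhang et al., 2018; see Cesa-Bianchi et al., 2012, for the simplex). For strongly convex losses, Baby & Wang (2022) obtained $\tilde O(d+d^{1/3}T^{1/3}P^{2/3})$ with $p=1$ and regularity constants suppressed. For $\mu$-strongly convex, $G$-Lipschitz losses and $p=2$, Y. Wang et al. (2026) obtained

$$O\Big((G^2/\mu)\ln T+(G^4TP^2/\mu)^{1/3}\ln^{4/3}T\Big). \tag{2}$$

Related bounds are due to Y.-H. Wang et al. (2026), Li et al. (2026) for exp-concave losses, and Zhang et al. (2026) for logarithmic wealth. These results all assume access to the loss or its gradient, so the third limitation remains. A certainty equivalent is not linear in the law of the returns, so the usual stochastic gradient is unavailable. For conditional value at risk, S. Wang et al. (2024) deal with this difficulty through several samples per round and a budget on the variation of the law.

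In this paper, we address all three limitations. We construct an unbiased gradient from a single return in every infinitely divisible family (Theorem 1). We give an algorithm that works with exact or estimated gradients (Theorem 2), and whose regret is optimal up to universal constants for all $d,T,p,P$ (Theorem 3). We then determine which light-tailed families can be tracked efficiently from realized returns (Theorem 4).

Section 2 presents the model and the estimator. Section 3 gives the algorithm and its guarantee. Section 4 establishes the limits of tracking, and Section 5 concludes.

**Notations.** $\mathbb P$ is the probability simplex of $\mathbb R^d$, with $d\ge2$. We write $\mathbf 1$ for the all-one vector and $\mathbf 1_i$ for the basis vectors. The exponents $p,q\in[1,\infty]$ are conjugate. $H$ is Shannon entropy. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, and $1/0=\infty$.

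## 2. The mean-divergence model from realized returns

Let $b$ be a probability measure on $\mathbb R^d$. Put $Z(\theta)=\int e^{\theta^\top w}b(dw)$ and $\psi=\ln Z$, and let $\mathbb S$ be the interior of $\{\psi<\infty\}$. Returns follow a law $b_\theta(dw)=e^{\theta^\top w-\psi(\theta)}b(dw)$. For a risk aversion $a>0$, the certainty equivalent of $\alpha\in\mathbb P$ is

$$\mathrm{CE}(\alpha;\theta)=-\frac1a\ln \mathrm E_\theta e^{-aw^\top\alpha}=\frac{\psi(\theta)-\psi(\theta-a\alpha)}a .$$

Its gradient in $\alpha$ is $\nabla\psi(\theta-a\alpha)$.

Fix $\Theta\subseteq\mathbb S$ with $\Theta-a\mathbb P\subseteq\mathbb S$. Let $\lambda\ge0$ satisfy $v^\top\nabla^2\psi\, v\ge\lambda\|v\|_2^2$ on $\Theta-a\mathbb P$ for all $v\perp\mathbf 1$. Then $\mathrm{CE}$ is $\mu$-strongly concave on $\mathbb P$, where $\mu=a\lambda$.

In round $t=0,\dots,T-1$, the market parameter $\theta_t\in\Theta$, the reference $r_t\in\mathbb P$ and the portfolio $\alpha_t\in\mathbb P$ are chosen as functions of the past. Then $w_t\sim b_{\theta_t}$ is drawn. An *informed* investor now observes $\theta_t$, as in Nock et al. An *ordinary* investor observes only $w_t$. We study

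$$R_T=\sum_{t=0}^{T-1}\big(\mathrm{CE}(r_t;\theta_t)-\mathrm{CE}(\alpha_t;\theta_t)\big)\qquad\text{when}\qquad\sum_{t=1}^{T-1}\|r_t-r_{t-1}\|_p\le P .$$

The variation of $\theta_t$ is unrestricted.

Let $\mathrm E_t$ denote expectation given everything that precedes the draw of $w_t$. A *$(V,\beta)$-signal* is a map $h_t:\mathbb P\to\mathbb R^d$, computed from the observation of round $t$, such that for all $\alpha\in\mathbb P$ and all $v=\mathbf 1_i-\mathbf 1_j$,

$$\mathrm E_t(v^\top h_t(\alpha))^2\le V,\qquad \big|v^\top\big(\mathrm E_th_t(\alpha)-\nabla\psi(\theta_t-a\alpha)\big)\big|\le\beta .$$

We require $V>0$ and $\mu\le\sqrt V$. The latter is automatic when $\beta=0$, because $v^\top\nabla\psi(\theta-a\alpha)$ changes by at least $2\mu$ between $\alpha=\mathbf 1_i$ and $\alpha=\mathbf 1_j$.

For $r,\alpha\in\mathbb P$, the vector $r-\alpha$ is $\|r-\alpha\|_1/2$ times a convex combination of such $v$. Hence

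$$\mathrm E_t\big((r-\alpha)^\top h_t(\alpha)\big)^2\le V\|r-\alpha\|_1^2/4\le V, \tag{3}$$

$$\mathrm{CE}(r;\theta_t)-\mathrm{CE}(\alpha;\theta_t)\le (r-\alpha)^\top\mathrm E_th_t(\alpha)-\tfrac\mu2\|r-\alpha\|_2^2+\beta. \tag{4}$$

The informed investor uses the exact gradient. Then $\beta=0$, and $\sqrt V$ bounds the range of its coordinates. The next theorem supplies a signal to the ordinary investor.

**Theorem 1.** *Suppose that $b$ is infinitely divisible and $\Theta-2a\mathbb P\subseteq\mathbb S$. There is a function $h(\alpha;w)$, not depending on $\theta$, such that for all $\theta\in\Theta$ and $\alpha\in\mathbb P$,*

$$\mathrm E_\theta h(\alpha;w)=\nabla\psi(\theta-a\alpha),\qquad \mathrm{Cov}_\theta\, h(\alpha;w)\preceq\nabla^2\psi(\theta-2a\alpha).$$

*Thus $h(\cdot\,;w_t)$ is a $(V,0)$-signal whenever the following quantity is finite, as it is for compact $\Theta$:*

$$V=\sup_{\theta,\ \alpha,\ v=\mathbf 1_i-\mathbf 1_j}\Big\{(v^\top\nabla\psi(\theta-a\alpha))^2+v^\top\nabla^2\psi(\theta-2a\alpha)v\Big\}.$$

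**Proof:** Let $(Y_s)_{s\le1}$ be a Lévy process with $Y_1\sim b$, Gaussian covariance $\Sigma$ and Lévy measure $\Pi$. Differentiating the Lévy–Khintchine formula on $\mathbb S$ (Sato, 1999, Theorem 25.17) gives

$$\nabla\psi(\theta')-\nabla\psi(\theta)=\Sigma(\theta'-\theta)+\int y\,(e^{\theta'^\top y}-e^{\theta^\top y})\Pi(dy),$$

$$\nabla^2\psi(\theta)=\Sigma+\int yy^\top e^{\theta^\top y}\Pi(dy).$$

Reweight the law of the path by $e^{\theta^\top Y_1-\psi(\theta)}$. This is the Esscher transform (Sato, 1999, §33). It makes $Y$ a Lévy process with $Y_1\sim b_\theta$, the same $\Sigma$, and Lévy measure $e^{\theta^\top y}\Pi(dy)$. Define

$$U=Y_1-a\Sigma\alpha+\sum_{s\le1}\Delta Y_s\big(e^{-a\alpha^\top\Delta Y_s}-1\big).$$

The sum is absolutely integrable, since small jumps contribute $O(\|\Delta Y_s\|^2)$ and $\theta,\theta-a\alpha\in\mathbb S$. The first formula gives $\mathrm E_\theta U=\nabla\psi(\theta-a\alpha)$.

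By the Lévy–Itô decomposition, $U-\mathrm E_\theta U$ is the Brownian part of $Y_1$ plus an independent compensated Poisson integral of $ye^{-a\alpha^\top y}$. The second formula therefore gives $\mathrm{Cov}_\theta U=\nabla^2\psi(\theta-2a\alpha)$.

The reweighting depends only on $Y_1$, so the law of the path given $Y_1$ does not depend on $\theta$. Set $h(\alpha;w)=\mathrm E[U\mid Y_1=w]$. Conditioning preserves the mean and can only reduce the covariance. □

**General comments.** When returns lie in $[-1,\infty)^d$, the condition $\Theta-2a\mathbb P\subseteq\mathbb S$ always holds. The theorem covers Gaussian, Poisson, gamma and normal inverse Gaussian returns, among others, and allows dependence between stocks.

For Gaussians, $h=w-a\Sigma\alpha$. For independent stocks, write $y_i=1+w_i$. Then $h_i=y_ie^{-a\alpha_i}-1$ when $y_i$ is Poisson, and $h_i=(1-e^{-a\alpha_iy_i})/(a\alpha_i)-1$ when $y_i$ is exponential. In the last case, plugging in the maximum likelihood estimate of $\theta$ would give $y_i/(1+a\alpha_iy_i)-1$, which is biased. The closest earlier construction we know is Chen's (2015) single-draw estimator of the variance in one-dimensional infinitely divisible families.

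## 3. Tracking portfolios

The bound depends on a normalized curvature and a normalized drift,

$$\chi=\frac\mu d\sqrt{\frac TV},\qquad D=d^{1/q}P,$$

through the two quantities

$$x_0=\begin{cases}\sqrt{\ln(1+\min\{d,1/\chi\})}&\text{if }\chi\le1,\\ \ln(1+\chi)/\chi&\text{if }\chi>1,\end{cases}\qquad x_1=\sqrt{D\min\Big\{q,\ \ln d,\ \ln\big(1+(D/\chi^2)^{1/3}\big)\Big\}} .$$

We set $x_1=0$ when $D=0$.

Our algorithm, $\mathcal{LMD}$ (for "Lifted Mean-Divergence"), combines several trackers through a master. Both levels use the factor

$$f(z,s)=(1+z+z^2/2)e^{-s}.$$

We subtract from $h_t$ its first coordinate times $\mathbf 1$. It remains a signal, and now $\mathrm E_th_{t,i}^2\le V$ for every $i$.

**Tracker.** Given a tolerance $\tau\in(0,\sqrt V]$, set

$$M=\max\{\mu,\tau\},\quad\eta=\frac M{4V},\quad N=\Big\lceil\min\Big\{\frac M\tau,\sqrt{\frac{dM}\tau}\Big\}\Big\rceil,\quad\rho=\frac1{2+d/N}.$$

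Let $\xi$ have law $\Pr[\xi=j]=\frac{1-\rho}{1+\rho}\rho^{|j|}$ on $\mathbb Z$. Let $\mathbb K$ be the set of tuples $\pi=(\pi_1,\dots,\pi_d)$ in which $\pi_i$ is the law of $J_i+\xi$, where $J_i\in\{0,\dots,N\}$ is independent of $\xi$ and $\sum_i\mathrm EJ_i=N$. This is a finite-dimensional polytope. The *portfolio of $\pi$* is $(\mathrm EJ_i/N)_i\in\mathbb P$.

The tracker starts at the maximizer $\pi_0$ of $\sum_iH(\pi_i)$ over $\mathbb K$. In round $t$ it proposes the portfolio $\alpha_t$ of $\pi_t$ and updates

$$\tilde\pi_i(j)=\frac{\pi_{t,i}(j)}{S_i}\,f\Big(\eta h_{t,i}(\alpha_t)\big(\tfrac jN-\alpha_{t,i}\big),\ \eta^2V\big(\tfrac jN-\alpha_{t,i}\big)^2\Big),$$

$$\pi_{t+1}=\arg\min_{\pi\in\mathbb K}\sum_iD_{\rm KL}(\pi_i\|\tilde\pi_i),$$

where $S_i$ normalizes $\tilde\pi_i$. All entropies and divergences are finite, because the laws in $\mathbb K$ have the same geometric tails and $|\ln f|=O(1+j^2)$.

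**Master.** Run one tracker with $\tau_k=2^k\sqrt{V/T}$ for each integer $k$ such that $x_0\le2^k\le\sqrt T$. If there is no such $k$, play any portfolio. Call the proposals $\alpha_t^k$. Put $\gamma_k=\max\{\tau_k,\mu/d\}/(2V)$ and $W_0^k=2^{-|k|}/3$. Play and update as follows:

$$\alpha_t=\frac{\sum_kW_t^k\gamma_k\alpha_t^k}{\sum_kW_t^k\gamma_k},\qquad W^k_{t+1}=W_t^k\,f\Big(\gamma_k(\alpha_t^k-\alpha_t)^\top h_t(\alpha_t),\ \tfrac14\gamma_k^2V\|\alpha_t^k-\alpha_t\|_1^2\Big).$$

The algorithm uses neither $p$ nor $P$.

**Theorem 2.** *Let $a>0$, and run $\mathcal{LMD}$ on a $(V,\beta)$-signal. For all $p\in[1,\infty]$, all $P\ge0$, every market and every reference of drift at most $P$,*

$$\mathrm E\sum_{t=0}^{T-1}\mathrm{CE}(\alpha_t;\theta_t)\ \ge\ \mathrm E\sum_{t=0}^{T-1}\mathrm{CE}(r_t;\theta_t)-c\sqrt{VT}\min\{\sqrt T,\ x_0+x_1\}-2\beta T,$$

*where $c$ is universal. For the informed investor, $\beta=0$ and the bound holds without expectations for all sequences. For the ordinary investor, $\beta=0$ under the hypotheses of Theorem 1.*

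**Proof:** We bound the progress of one tracker, then the cost of the drift, then the cost of the master. We start with the factor $f$.

**Lemma 1.** *Let $z$ be random with $\mathrm Ez=m$ and $\mathrm Ez^2\le s$. Then $\mathrm E\ln f(z,s)\ge m-2s$ and $\mathrm Ef(z,s)\le1+m+\frac s2\,1_{s>1/4}$.*

*Proof.* We have $\ln(1+z+z^2/2)\ge z$ for $z\le0$, and $\ln(1+z)\ge z-z^2/2$ for $z\ge0$. This gives the first claim. Next, $\mathrm Ef\le(1+m+s/2)e^{-s}\le1+m+s/2$. If $s\le1/4$, then $|m|\le1/2$, so $1+m+s/2\le(1+m)(1+s)\le(1+m)e^s$. □

Fix a tracker, and write $\alpha_t$ for its proposals until we turn to the master. For $r\in\mathbb P$, define $\pi^r\in\mathbb K$ by letting $J_i$ be the unbiased rounding of $Nr_i$ to an adjacent integer. Our potential is the cross-entropy

$$X(r,\pi)=-\sum_i\sum_j\pi^r_i(j)\ln\pi_i(j).$$

Put $\omega=\min\{d,N\}/N^2$. The choice of $N$ gives $M\omega\le\tau$. Since $\mathrm E\xi^2=2\rho/(1-\rho)^2\le8\rho$, we have $d\,\mathrm E\xi^2/N^2\le8\omega$. The rounding of $Nr_i$ has variance at most $\min\{1,Nr_i\}$. Under $\pi^r$, the variances of the $d$ variables $j/N$ therefore sum to at most $9\omega$.

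Let $\delta_t=X(r_t,\pi_t)-X(r_t,\pi_{t+1})$. The Pythagorean inequality for projections on a convex set (Csiszár, 1975) gives $X(r_t,\pi_{t+1})\le X(r_t,\tilde\pi)$. By Lemma 1 and $\ln S_i\le S_i-1$,

$$\mathrm E_t\delta_t\ge\eta(r_t-\alpha_t)^\top\mathrm E_th_t(\alpha_t)-2\eta^2V\big(\|r_t-\alpha_t\|_2^2+9\omega\big)-\sum_i(\mathrm E_tS_i-1).$$

Apply Lemma 1 inside $S_i$. The terms $m$ average to zero, because $j/N$ has mean $\alpha_{t,i}$ under $\pi_{t,i}$. Since $\eta^2V\le1/16$, the condition $s>1/4$ forces $|j/N-\alpha_{t,i}|>2$. Writing $j=J_i+\xi$, this implies $|j/N-\alpha_{t,i}|\le2|\xi|/N$. Hence $\sum_i(\mathrm E_tS_i-1)\le16\eta^2V\omega$.

Now use (4), together with $2\eta V=M/2\le(\mu+\tau)/2$ and $\|r_t-\alpha_t\|_2^2\le2$. We obtain

$$\mathrm{CE}(r_t;\theta_t)-\mathrm{CE}(\alpha_t;\theta_t)\le\mathrm E_t\delta_t/\eta+10\tau+\beta. \tag{5}$$

The next lemma replaces the factor $\ln(1/\underline\alpha)$ of (1).

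**Lemma 2.** *Let $l=\ln(1/\rho)$. For $\pi\in\mathbb K$ and $r,r'\in\mathbb P$,*

$$X(r',\pi)-X(r,\pi)\le9Nd^{1/q}\min\{q,l\}\,\|r'-r\|_p .$$

*Proof.* We have $X(r,\pi)=\sum_i\Phi_i(Nr_i)$, where $\Phi_i$ linearly interpolates the values $\Phi_i(j)=-\mathrm E\ln\pi_i(j+\xi)$. Consecutive values of $\pi_i$ have ratio in $[\rho,1/\rho]$, so the slopes of $\Phi_i$ lie in $[-l,l]$. The difference thus equals $N\sum_i\sigma_i(r_i'-r_i)$, where $\sigma_i\in[-l,l]$ is an average slope. Hölder's inequality gives the bound with $l$.

For the bound with $q<\infty$, note that $\sum_i(r_i'-r_i)=0$. It therefore suffices to show that $\|l\mathbf 1-\sigma\|_q\le9qd^{1/q}$. Let $\alpha$ be the portfolio of $\pi$, and call $i$ *large* if $\max\{r_i,r_i',2\alpha_i\}>1/N$. There are at most $\min\{4N,d\}\le6\rho d$ large indices. Their contribution to the norm is at most

$$2l(6\rho d)^{1/q}\le12d^{1/q}le^{-l/q}\le5qd^{1/q}.$$

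For any other $i$, we may take $\sigma_i$ to be the slope on $[0,1]$. Moreover $\Pr[J_i\ge1]\le N\alpha_i\le1/2$, so

$$\frac{\pi_i(1)}{\rho\pi_i(0)}\le\frac{2(\rho+N\alpha_i)}\rho\le4+2d\alpha_i .$$

As $\Pr[\xi\ne0]\le2\rho$,

$$0\le l-\sigma_i=\mathrm E\ln\frac{\pi_i(1+\xi)}{\rho\pi_i(\xi)}\le\ln(4+2d\alpha_i)+4l\rho\le3+\ln(1+d\alpha_i).$$

Since $\ln(1+y)\le qy^{1/q}$ and $\sum_i\alpha_i=1$, these indices contribute at most $4qd^{1/q}$. □

We now sum the $\delta_t$. First-order optimality of $\pi_0$ gives $X(r_0,\pi_0)\le\sum_iH(\pi_{0,i})\le dH(\xi)+\sum_iH(J_i)$. Bounding each $H(J_i)$ by its cross-entropy with the geometric law of mean $N/d$ gives

$$\sum_iH(J_i)\le H_N:=d\ln(1+N/d)+N\ln(1+d/N).$$

Also $X(r,\pi_T)\ge\sum_iH(\pi_i^r)\ge dH(\xi)$ for every $r$. Telescoping (5) with Lemma 2, the tracker's expected regret is at most

$$(10\tau+\beta)T+\frac{4V}M\big(H_N+9ND\min\{q,l\}\big). \tag{6}$$

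Write $\tau=x\sqrt{V/T}$, so that $d\tau/\mu=x/\chi$. Let $L(x)=\ln(1+\min\{d,x/\chi\})$ and define

$$\big(B_0(x),B_1(x)\big)=\begin{cases}\big(L(x)/x,\ \ D\min\{q,L(x)\}/x\big)&\text{if }x\ge\chi,\\ \big(\ln(1+\chi/x)/\chi,\ \ D\ln2/\sqrt{\chi x}\big)&\text{if }x<\chi.\end{cases}$$

- If $x\ge\chi$, then $N=\lceil M/\tau\rceil\le2M/\tau$ and $d/N\le\min\{d,x/\chi\}$. So $H_N\le N(1+L(x))$ and $l\le2L(x)$.
- If $x<\chi$, then $M=\mu$ and $d<N\le2d\sqrt{\chi/x}$. So $H_N\lesssim d\ln(1+\chi/x)$ and $l\le\ln3$, while $dV/\mu=\sqrt{VT}/\chi$.

In both cases, (6) is at most

$$\beta T+O\Big(\sqrt{VT}\,\big(x+B_0(x)+B_1(x)\big)\Big). \tag{7}$$

**Lemma 3.** *Both $B_i$ are nonincreasing. Moreover $B_0(x_0)\asymp x_0$, and $B_1(x_1)\asymp x_1$ when $D>0$.*

*Proof.* The two branches agree at $x=\chi$. On each, $B_i$ is nonincreasing and $xB_i(x)$ is nondecreasing. Changing $x$ by a constant factor thus changes $B_i$ by at most that factor. The case $\chi=0$ is immediate, so let $\chi>0$.

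If $\chi\le1$, then $2x_0/\chi\in[1/\chi,2/\chi^2]$, so $L(2x_0)\asymp x_0^2$. If $\chi>1$, then $\chi/x_0\in[\chi,2\chi^2]$. Either way, $B_0(x_0)\asymp x_0$.

Let $y=D/\chi^2$. If $y\le1$, then $x_1\asymp\chi y^{2/3}\asymp B_1(\chi y^{2/3})$. If $y>1$, then $2x_1/\chi\in[\sqrt y,2y]$, so $D\min\{q,L(2x_1)\}\asymp x_1^2$. □

We turn to the master. By (3), Lemma 1 applies to its factors with $s\le1/4$. The choice of $\alpha_t$ cancels the weighted sum of the terms $m$, so $\sum_kW_t^k$ is a supermartingale that starts at most at $1$. Hence $\mathrm E\ln W_T^k\le0$, and the first part of Lemma 1 yields

$$\mathrm E\sum_t(\alpha_t^k-\alpha_t)^\top h_t(\alpha_t)\le\frac{|k|+2}{\gamma_k}+\frac{\gamma_kV}2\,\mathrm E\sum_t\|\alpha_t^k-\alpha_t\|_1^2 .$$

We have $\frac{\gamma_kV}2\|\alpha_t^k-\alpha_t\|_1^2\le\tau_k+\frac\mu4\|\alpha_t^k-\alpha_t\|_2^2$. By (4), with $x=2^k$, the master's expected regret to tracker $k$ is at most

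$$\beta T+\sqrt{VT}\Big(x+\frac{2(|k|+2)}{\max\{x,\chi\}}\Big). \tag{8}$$

The fraction is $O(x)$. This is clear for $k\ge0$. If $k<0$, then $x_0\le1/2$, which forces $\chi>1$. In that case $2^{|k|}\le1/x_0\le2\chi$, so $(|k|+2)/\chi\lesssim x_0\le x$.

Let $\bar x=\max\{x_0,x_1\}$. If $\bar x\le\sqrt T/2$, choose $2^k\in[\bar x,2\bar x]$, add (7) and (8), and apply Lemma 3. Otherwise use $\mathrm ER_T\le(\sqrt V+\beta)T$, which follows from (3) and (4) for any portfolios. □

**Comments on $\mathcal{LMD}$ and Theorem 2.** For $\beta=0$, the theorem implies

$$\mathrm ER_T\lesssim\min\left\{\sqrt{VT\big(\ln d+\min\{q,\ln d\}\,d^{1/q}P\big)},\ \ \frac{dV}{a\lambda}\ln(2T)+\Big(\frac{d^{1+2/q}V^2TP^2}{a\lambda}\Big)^{1/3}\right\}.$$

This is sublinear whenever $P=o(T)$, at every risk aversion.

Nothing is lost by omitting the bonus in (1). With $\nu=\max_t\|\nabla\psi(\theta_t)\|_\infty$, strong concavity bounds the one-round regret of *any* portfolio by $2\nu+\varsigma-\frac\mu2\|r_t-\alpha_t\|_2^2$. The value of $a$ prescribed by Nock et al. makes this at most $\varsigma-\upsilon$ on $\mathbb T$, up to a factor $2$ in the convention for $\lambda$.

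Under stock-by-stock gradient bounds, the constant $G^2$ in (2) can be of order $dV$. Our drift term is then smaller by a factor $\ln^{4/3}T$ at $p=2$. It is smaller by a further $d^{1/3}$ for references that trade a bounded number of stocks at a time.

Several ingredients are borrowed. Tracking by projection is due to Herbster & Warmuth (2001). Projected exponential weights against a smoothed comparator appear in Zhang et al. (2025), and unbiased randomization of the comparator in Y. Wang et al. (2026). The polynomial in $f$ comes from Catoni (2012), and the master's weighting from van Erven & Koolen (2016). The sharp dependence on $d$ and $p$ comes from the polytope $\mathbb K$ and Lemma 2.

## 4. Limits of tracking

**The bound is minimax.** Theorem 2 cannot be improved, even for an informed investor in the Gaussian model.

**Theorem 3.** *Fix $d,T,p,P$ and $a,\lambda,V>0$ with $\mu\le G:=\sqrt V/3$. Let returns be Gaussian with covariance $\lambda I$ and mean $m_t\in[-G,G]^d$. The exact gradient is a $(V,0)$-signal. For every informed investor, possibly randomized, there are a deterministic market and a deterministic reference of drift at most $P$ such that*

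$$\mathrm ER_T\gtrsim\sqrt{VT}\min\{\sqrt T,\ x_0+x_1\}.$$

In this market the ordinary investor has a $(V+2\lambda,0)$-signal. When $\lambda\le V$, the two investors therefore have the same minimax regret up to universal constants.

**Proof:** Here $\mathrm{CE}(\alpha;\theta_t)=m_t^\top\alpha-\frac\mu2\|\alpha\|_2^2$, whose gradient has range at most $3G$. It suffices to prove the bound on average over random sequences.

*Blocks.* Choose integers $2\le K\le d$ and $1\le n\le T$, and let $\delta\in(0,1]$. Form $k=\lfloor d/K\rfloor\ge d/(2K)$ groups of $K$ stocks. Form $\lfloor T/n\rfloor$ blocks of $n$ rounds, and cut each into $j=\min\{n,\lfloor\log_2K\rfloor\}$ pieces of length at least $\lfloor n/j\rfloor$.

In each group, assign every pattern in $\{\pm1\}^j$ to one stock. That stock's mean in round $t$ is $G\epsilon_t$ times its sign for the current piece, where the $\epsilon_t$ are independent uniform signs. All remaining means are zero. Any investor earns at most $-\mu/(2d)$ per round in expectation.

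In each block, the reference spreads mass $1-\delta$ uniformly and adds $\delta/k$ to the best stock of each group for that block. It stays unchanged after the last block. Then $\|r_t\|_2^2\le1/d+\delta^2/k$. By Khintchine's inequality, the total mean of a best stock over a block has expectation at least $Gj\sqrt{\lfloor n/j\rfloor/2}\ge G\sqrt{nj}/2$. Each change of reference has $p$-norm at most $2\delta k^{-1/q}$. Therefore

$$\frac{\mathrm ER_T}{\sqrt{VT}}\ge\frac\delta{12}\sqrt{\frac{Tj}n}-\chi\delta^2K,\qquad d^{1/q}\cdot\text{drift}\le\frac{4\delta K^{1/q}T}n\,1_{n<T}. \tag{9}$$

Let $0<x\le\sqrt T$ and $\delta_0=1/120$. We claim that $\mathrm ER_T\gtrsim x\sqrt{VT}$ can be forced within the drift budget if $x\le B_1(x)$, and also if $\chi\le x\le B_0(x)$.

- Suppose $\chi\le x\le B_1(x)$. Take $l=\min\{q,L(x)\}$, $K=\min\{d,\lfloor e^l\rfloor\}$, $n=\min\{T,\lceil Tl/x^2\rceil\}$ and $\delta=\delta_0$. Then $\lfloor\log_2K\rfloor\ge l/2$ and $n\le3Tl/x^2$, so $Tj/n\ge x^2/6$. Also $\chi K\le2x$. The drift expression in (9) is at most $4e\delta_0x^2/l\le D$.
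- Suppose $\chi\le x\le B_0(x)$. Make the same choices with $l=L(x)$. Now $l\ge x^2$, so $n=T$ and there is no drift.
- Suppose $x<\chi$ and $x\le B_1(x)$. Take $K=2$, $n=\min\{T,\lceil T/(\chi x)\rceil\}$ and $\delta=\delta_0\sqrt{x/\chi}$. Since $\chi x\le T$, we have $T/n\ge\chi x/2$. The drift expression is at most $8\delta_0x\sqrt{\chi x}\le D$.

In each case the first bound in (9) is at least $x(\delta_0/30-2\delta_0^2)$, which proves the claim.

By Lemma 3, there is a universal $c_0\in(0,1]$ with $B_i(x_i)\ge c_0x_i$. The claim applies to $x=\min\{\sqrt T,c_0x_1\}$ when $D>0$. It applies to $x=\min\{\sqrt T,c_0x_0\}$ when $\chi\le c_0/2$.

*A fixed reference.* It remains to obtain $x_0$ when $\chi>c_0/2$. Let $\bar u=\mu/(dG)\le1/2$ and form $\lfloor d/2\rfloor$ pairs of stocks. For each pair independently, draw $u$ with density $\cos^2(\pi u/2\bar u)/\bar u$ on $[-\bar u,\bar u]$. Give the pair means $G\epsilon_t(1,-1)$, with independent signs of mean $u$. An unpaired stock has mean zero.

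Let $\bar m$ be the expectation of $m_t$ given the $u$'s. Then $r=\mathbf 1/d+\bar m/\mu\in\mathbb P$, and the expected regret to $r$ in round $t$ is $\frac\mu2\mathrm E\|\alpha_t-r\|_2^2$. The prior has Fisher information $\pi^2/\bar u^2$, and each sign has Fisher information at most $4/3$. By the van Trees inequality (Gill & Levit, 1995), any estimate of $u$ from $t$ signs has mean squared error at least $(4t/3+\pi^2/\bar u^2)^{-1}$. Since $T\bar u^2=9\chi^2$,

$$\mathrm ER_T\ge\Big\lfloor\frac d2\Big\rfloor\frac{G^2}\mu\sum_{t=0}^{T-1}\frac1{4t/3+\pi^2/\bar u^2}\gtrsim\sqrt{VT}\,\frac{\ln(1+\chi^2)}\chi\gtrsim x_0\sqrt{VT}.\qquad\square$$

**Beyond infinite divisibility.** Say that $b$ is *light-tailed* if $\int\exp(\|w\|_2^{1+\kappa})b(dw)<\infty$ for some $\kappa>0$. Say that it has *Gaussian spreads* if $v^\top w$ is Gaussian under every $b_\theta$, for every $v\perp\mathbf 1$. Let $R_T^*$ be the minimax expected regret of the ordinary investor.

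**Theorem 4.** *Let $b$ have a Lebesgue density, let $\Theta$ be compact, and let $P\le T^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. The following hold for all large $T$, with positive constants depending on $b,\Theta,a,\varepsilon$.*

*(i) $R_T^*\le T^{1-c/\ln\ln T}$.*

*(ii) If $b$ is light-tailed with Gaussian spreads, then $R_T^*=O(\ln T+T^{1/3}P^{2/3})$.*

*(iii) Suppose that $b$ is light-tailed without Gaussian spreads, and that the optimal portfolio of some interior point of $\Theta$ has all its coordinates positive. Then $R_T^*\ge T^{1-C/\ln\ln T}$, even for $P=0$.*

For example, (iii) applies when $b$ is uniform on $[-1,1]^d$ and $\Theta$ is a ball around $0$. In that market the informed investor has regret $O(\ln T)$ to every fixed portfolio.

The proof of (iii) uses moment matching (Lepski et al., 1999) and complex interpolation, a tool also used for functional estimation by Polyanskiy & Wu (2019).

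**Proof:** Below, $c$ and $C$ may change from line to line. They never depend on $T$ or on the integer $k\ge1$.

*(i)* We use two classical facts.

- A function that is real-analytic near a compact subset of $\mathbb R^m$ is uniformly within $Ce^{-ck}$ of a polynomial of degree at most $k$ on that set (Siciak, 1962).
- If $\mathbb A$ has positive measure and lies in a cube, a polynomial $Q$ of degree at most $k$ satisfies $\sup_{\rm cube}|Q|\le C^k\sup_{\mathbb A}|Q|$. Here $C$ depends only on the dimension and the volume ratio (Brudnyi & Ganzburg, 1973).

Apply the second fact to the part of $\mathbb A$ where $|Q|$ is at most twice its mean. Then apply Markov's coefficient inequality in each variable. This shows that every coefficient of $Q$ is at most $C^k\int_{\mathbb A}|Q|$ in absolute value.

Approximate $Z(\theta)\nabla\psi(\theta-a\alpha)$ on a small compact neighbourhood of $\Theta\times\mathbb P$ in $\mathbb R^{2d}$. In multi-index notation, this gives a polynomial $\sum_{|n|\le k}c_n(\alpha)\theta^n$ with error $Ce^{-ck}$. The coefficient bound gives $\|c_n(\alpha)\|\le C^k$ on $\mathbb P$.

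Choose a bounded set $\mathbb A$ of positive measure on which the density $b'$ is bounded below. By the coefficient bound and Hahn–Banach, there are functions $\phi_n$ on $\mathbb A$ with $|\phi_n|\le C^k$ and $\int_{\mathbb A}\phi_n(w)w^{n'}dw=1_{n=n'}$ for all $|n'|\le2k$. Taylor expansion gives, uniformly on $\Theta$,

$$n!\int_{\mathbb A}\phi_n(w)e^{\theta^\top w}dw=\theta^n+O\big(C^kk!/(2k)!\big).$$

Hence $h(\alpha;w)=1_{\mathbb A}(w)\sum_{|n|\le k}c_n(\alpha)\,n!\,\phi_n(w)/b'(w)$ is a signal with $\beta\le Ce^{-ck}$ and $\sqrt V\le C^kk!$. Take $k=\lfloor\varepsilon\ln T/(5\ln\ln T)\rfloor$, so that $V\le T^{\varepsilon/2}$ for large $T$. Theorem 2 with $\lambda=0$ gives regret at most $CTe^{-ck}+CT^{1-\varepsilon/4}$.

*(ii)* Light tails make $\psi$ finite everywhere, and its Hessian is positive definite. Fix $\theta,v'\in\mathbb R^d$ and $0\ne v\perp\mathbf 1$. Gaussian spreads give

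$$\psi(\theta+yv'+sv)=A_0(y)+sA_1(y)+s^2A_2(y)/2,\qquad A_2>0.$$

The Hessian determinant in $(s,y)$ is nonnegative. Its $s^2$ coefficient gives $A_2A_2''\ge2(A_2')^2$. So $1/A_2$ is positive and concave on $\mathbb R$, and hence constant. Convexity in $y$ for every $s$ then forces $A_1''=0$.

Thus $v^\top\nabla\psi$ is affine, and $h=w-a\nabla^2\psi(0)\alpha$ is a signal with $\beta=0$. Compactness gives $V<\infty$ and $\lambda>0$, so Theorem 2 applies.

*(iii)* By Young's inequality, $Z$ is entire with $|Z(z)|\le C\exp(\|z\|_2^\gamma)$, where $\gamma=1+1/\kappa$. As in (ii), we may take $\mu>0$.

*Step 1: a complex zero.* Let $\theta^\circ$ be the given interior point and $\alpha^\circ$ its optimal portfolio. At $u^\circ=\theta^\circ-a\alpha^\circ$, the gradient $\nabla\psi$ is parallel to $\mathbf 1$. The local curve $u(y)=(\nabla\psi)^{-1}(y\mathbf 1)$ passes through $u^\circ$ and satisfies $\mathbf 1^\top u'(y)>0$. The hyperplanes $u(y)+\mathbf 1^\perp$ therefore cover an open set.

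Suppose that $\psi$ were quadratic on every line $u(y)+\mathbb Rv$ with $v\perp\mathbf 1$. It would then be quadratic on each of these hyperplanes. By analyticity, $\partial_v^3\psi$ would vanish everywhere for all such $v$, and the spreads would be Gaussian.

So there are a point $u$ of the curve, arbitrarily close to $u^\circ$, and a direction $v\perp\mathbf 1$ such that $F(s)=Z(u+sv)$ is not the exponential of a quadratic. By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial. For a Laplace transform of a positive measure, that polynomial has degree at most two (Marcinkiewicz, 1939). Hence $F$ has a zero $s_0$, which cannot be real.

On the complex hyperplane $\mathbf 1^\top\alpha=1$, the entire function $\alpha\mapsto Z(u+a\alpha+s_0v)$ is nonzero at $\alpha^\circ-s_0v/a$. It is therefore nonzero at some real $\alpha^*$ arbitrarily close to $\alpha^\circ$. Put $\theta^*=u+a\alpha^*$ and $A(s)=Z(\theta^*+sv)$. Then $\theta^*$ is interior to $\Theta$, its optimal portfolio $\alpha^*$ is positive, and

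$$F'(0)=0,\qquad F(s_0)=0\ne A(s_0).$$

*Step 2: polynomial approximation.* Fix $I=[-\iota,\iota]$ with $0<\iota\le1$ and $\theta^*+Iv\subseteq\Theta$. Let $e_k$ be the uniform distance on $I$ from $\varphi=AF'/F$ to the polynomials of degree less than $k$, attained at $Q$. We show that $e_k\ge c^k$.

Let $m$ be the multiplicity of $s_0$. The function $J=(FQ-AF')/(s-s_0)^{m-1}$ is entire. Its value at $s_0$ is nonzero and does not depend on $Q$.

Substitute $s=\iota(z+1/z)/2$, so that $s_0$ corresponds to a point of modulus $\varrho>1$. On $|z|=1$ we have $|J|\le Ce_k$. On $|z|=\varrho^2$, the maximum principle gives $|Q|\le\varrho^{2k}\sup_I|Q|\le2\varrho^{2k}\sup_I|\varphi|$, so $|J|\le C^k$. The three-circles theorem yields $|J(s_0)|^2\le C^ke_k$, as required.

*Step 3: two markets with nearly equal returns.* By duality, there is a signed measure $\sigma_0$ on $I$, of norm at most $1$, that annihilates the polynomials of degree less than $k$ and satisfies $\int\varphi\,d\sigma_0=e_k$.

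The signed measure $\int A(s)b_{\theta^*+sv}\,\sigma_0(ds)$ has $b$-density $e^{\theta^{*\top}w}\int e^{sy}\sigma_0(ds)$, where $y=v^\top w$. For every $K>0$, Taylor's formula bounds the last integral in absolute value by $|y|^ke^{|y|}/k!\le K^{-k}e^{(K+1)|y|}$. With $K=k^{1/\gamma}$, the norm of this signed measure is at most

$$K^{-k}\big(A(K+1)+A(-K-1)\big)\le\Delta_k:=C^kk^{-k/\gamma}.$$

In particular, $|\int A\,d\sigma_0|\le\Delta_k$.

Let $\mathsf e_0$ be the unit mass at $0$. The measure $\sigma=A\sigma_0-(\int A\,d\sigma_0)\mathsf e_0$ has total mass zero and norm at most $C$. Write $\sigma=\sigma_+-\sigma_-$ for its Jordan decomposition. Put $\zeta=c_1e_k$, with $c_1$ a small constant, and define the probability measures

$$\pi_\pm=\zeta\sigma_\pm+(1-\zeta\sigma_+(I))\mathsf e_0 .$$

In market $\pm$, let $\theta_t=\theta^*+s_tv$, with the $s_t$ drawn independently from $\pi_\pm$. The two laws of $(w_0,\dots,w_{T-1})$ differ in norm by at most $2T\Delta_k$. This tends to zero for $k=\lceil2\gamma\ln T/\ln\ln T\rceil$.

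*Step 4: their optimal portfolios differ.* Let $\mathrm{CE}_\pm=\int\mathrm{CE}(\cdot\,;\theta^*+sv)\pi_\pm(ds)$, with maximizers $\alpha_\pm$ over $\mathbb P$. Their gradients and Hessians are within $C\zeta$ of those of $\mathrm{CE}(\cdot\,;\theta^*)$. Strong concavity gives $\|\alpha_\pm-\alpha^*\|_2\le C\zeta$. For small $c_1$, both maximizers are therefore positive, and $v^\top\nabla\mathrm{CE}_\pm(\alpha_\pm)=0$.

Since $F'(0)=0$,

$$v^\top\nabla(\mathrm{CE}_+-\mathrm{CE}_-)(\alpha^*)=\zeta\int(F'/F)\,d\sigma=\zeta e_k .$$

Moving from $\alpha^*$ to $\alpha_-$ changes this by at most $C\zeta^2\le\zeta e_k/2$. So $v^\top\nabla\mathrm{CE}_+$ is at least $\zeta e_k/2$ at $\alpha_-$ and zero at $\alpha_+$. It follows that $\|\alpha_+-\alpha_-\|_2\ge c\zeta e_k\ge c^k$.

In market $\pm$, the expected regret to $\alpha_\pm$ in round $t$ is at least $\frac\mu2\mathrm E_\pm\|\alpha_t-\alpha_\pm\|_2^2$. For large $T$, the two laws of the observations share at least half their mass. Hence

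$$\mathrm E_+\|\alpha_t-\alpha_+\|_2^2+\mathrm E_-\|\alpha_t-\alpha_-\|_2^2\ge\tfrac14\|\alpha_+-\alpha_-\|_2^2 .$$

Summing over $t$, one of the two markets has regret at least $Tc^k\ge T^{1-C/\ln\ln T}$. □

## 5. Conclusion

The worst-case cost of tracking certainty equivalents is of order $\sqrt{VT}\min\{\sqrt T,x_0+x_1\}$. In infinitely divisible markets, observing returns instead of their law only adds a variance term to $V$. Among light-tailed markets with a density and a diversified optimum, a polynomial improvement over linear regret is possible from realized returns exactly when the spreads are Gaussian.

The algorithm needs $\psi$, the horizon, and values of $V$ and $\lambda$ valid on all of $\Theta\times\mathbb P$, whereas the constants in (1) are measured along the trajectory. Its convex projections also cost more than a multiplicative update, and we have not tested it on market data. For families that are neither light-tailed nor infinitely divisible, Theorem 4(i) gives sublinear regret when there is a density, but we do not determine the exact rate.

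## References

Baby, D. and Wang, Y.-X. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *AISTATS*, 2022.

Brudnyi, Yu. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7, 1973.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

Cesa-Bianchi, N., Gaillard, P., Lugosi, G., and Stoltz, G. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012.

Chen, X. Resolution of a conjecture on variance functions for one-parameter natural exponential family. arXiv:1510.03966, 2015.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

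Herbster, M. and Warmuth, M. Tracking the best linear predictor. *JMLR*, 1, 2001.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

Li, Y., Wu, W., Zhang, H., et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

Marcinkiewicz, J. Sur une propriété de la loi de Gauss. *Math. Z.*, 44, 1939.

Nock, R., Magdalou, B., Briys, E., and Nielsen, F. On tracking portfolios with certainty equivalents on a generalization of Markowitz model: the fool, the wise and the adaptive. In *ICML*, 2011.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

Sato, K. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

Siciak, J. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS*, 105, 1962.

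van Erven, T. and Koolen, W. MetaGrad: multiple learning rates in online learning. In *NIPS*, 2016.

Wang, S., Wang, Z., et al. Risk-averse learning with non-stationary distributions. arXiv:2404.02988, 2024.

Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., and Zhang, L. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

Wang, Y.-H., Zhao, P., and Zhou, Z.-H. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

Zhang, Y.-J., Zhao, P., and Sugiyama, M. Non-stationary online learning for curved losses: improved dynamic regret via mixability. In *ICML*, 2025.

Zhang, Y.-J., Wang, Y.-X., Zhao, P., and Jamieson, K. Universal dynamic portfolios. arXiv:2609.34643, 2026.
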